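# A Sharp Recovery Threshold for Successive Convex Approximation: Gaussian Measurements of Power-Law Sparse Signals

Claude

*Autonomous unpublished manuscript*

We study the successive convex approximation (SCA) method of Zheng, Sun, Li and Sun, which replaces a cardinality constraint by a piecewise linear DC constraint with a parameter $t$. We ask how many noiseless Gaussian measurements the method needs, when started at the origin, to find the exact support of a $K$-sparse vector in $\Re^n$. We assume that $K$ is a fractional power of $n$, that the $j$th smallest nonzero magnitude behaves like $(j/K)^p$ with $p>1/2$, and that $t$ is smaller than the least magnitude by a power of $n$. We prove that the sharp threshold is $2K_*\log(n/K)$, where $K_*\le K$ is an explicit function of the magnitudes. For coefficients uniform on $[-1,1]$, this is one third of the threshold of basis pursuit. The method has no spare cardinality for wrong columns, and the main step is to show that the signs retained by the DC linearization expel all of them in time.

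*Key words:* Cardinality constraint; DC approximation; successive convex approximation; exact recovery; persistence of random walks

---

## 1. Introduction

The recovery of a $K$-sparse vector $x^*\in\Re^n$ from measurements $b=Ax^*\in\Re^m$ can be written as

$$(P)\qquad \min\ \|Ax-b\|^2\quad\text{s.t.}\quad \mathrm{card}(x)\le K .$$

Zheng et al. (2012) relax the constraint to

$$\phi(x,t):=\sum_{i=1}^n\min\{1,|x_i|/t\}\le K,$$

and solve the relaxation by repeatedly linearizing the concave part of $\phi$. They prove that cluster points of this SCA method are KKT points, and they observe numerically that SCA can improve on the $\ell_1$ approximation. The KKT property does not explain this, because every least squares fit on $K$ columns with coefficients larger than $t$ in modulus is a KKT point. It is therefore natural to ask when the method finds the *right* KKT point.

For Gaussian $A$ and $K=o(n)$, basis pursuit has the threshold $(2+o(1))K\log(n/K)$, whatever the magnitudes are (Donoho and Tanner (2009); Amelunxen et al. (2014)). Orthogonal matching pursuit (OMP), run for $K$ steps, succeeds with $(2+\epsilon)K\log n$ measurements (Fletcher and Rangan (2012), improving Tropp and Gilbert (2007)). Fletcher and Rangan also observe that unequal magnitudes help, and ask for this gain to be quantified.

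Greedy methods reach the order $K\log(n/K)$ when they may hold more than $K$ columns (Needell and Tropp (2009); Wang and Shim (2016)). For sign-constrained greedy methods, which go back to Lawson and Hanson (1974), Nguyen et al. (2020) prove recovery under a coherence condition that prevents any wrong selection. Zhang (2010) analyzes $\phi$ as a penalty under sparse eigenvalue conditions. Takeuchi (2024) obtains prior-dependent thresholds of order $K\log(n/K)$ for Bayesian message passing. His criterion is vanishing relative squared error, which does not identify the support when the magnitudes accumulate at zero.

In this paper we determine the threshold of the basic SCA method started at the origin. Let $u_1\le\dots\le u_K$ be the nonzero magnitudes of $x^*$, and put

$$v(h)=\sum_{u_l\le h}u_l^2,\qquad K_*=\max_{h>0}\frac{v(h)}{h^2}.$$

Suppose that $K=n^{\theta+o(1)}$ with $0<\theta<1$, that $u_j\approx(j/K)^p$ with $p>1/2$, and that $t\le n^{-\nu}u_1$ for some $\nu>0$ (see Assumption 1). If $m\sim\alpha K_*\log(n/K)$, then with probability tending to one the method finds the exact support when $\alpha>2$ and fails when $\alpha<2$. The threshold is $\frac23K\log(n/K)$ for uniform coefficients and about $0.43K\log(n/K)$ for Gaussian coefficients. The method does not need to know their distribution.

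The difficulty is the exact budget $K$. Near the threshold we can bound the number of wrong columns that enter only by $K^{1-c}$. Each of them whose coefficient exceeds $t$ takes a full unit of the budget, so all must eventually leave. The linearization charges a coefficient for changing sign, and releases it when it reaches zero.

We show that most wrong coefficients follow Gaussian bridges. While the number of missing true columns falls by a factor $\rho$, such a bridge keeps its sign with probability at most about $\rho^{p+1/2}$. For $p>1/2$, wrong columns therefore leave faster than true columns use up the budget.

Three ideas are borrowed. Deleting a column to obtain independence follows Tropp and Gilbert (2007). A Brownian description of correlations with the residual appears in Fletcher and Rangan (2012), who use it to keep wrong columns out. The comparison of remaining energy with the current magnitude, which defines $K_*$, is familiar from successive decoding (Joseph and Barron (2014)).

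Section 2 describes the model and the iteration. Section 3 studies which columns enter. Section 4 shows that the wrong ones leave and proves recovery. Section 5 proves the matching lower bound and considers the effect of the valid inequalities of Zheng et al. Section 6 concludes.

## 2. The Model and the SCA Iteration

### 2.1 The model

The columns $a_1,\dots,a_n$ of $A$ are independent $N(0,I/m)$ vectors. By symmetry we take $x^*=(u_1,\dots,u_K,0,\dots,0)$ with $0<u_1\le\dots\le u_K$. Indices in $T=\{1,\dots,K\}$ are *true* and the others are *false*.

We write $x_I$ for the restriction of $x$ to $I$, padded with zeros when convenient. The letters $c,C$ denote positive constants independent of $n$, and "w.h.p." means with probability tending to one.

**Assumption 1** *There are constants $\theta\in(0,1)$, $p>1/2$ and $\nu,\alpha>0$ such that, as $n\to\infty$,*

(i) *$K=n^{\theta+o(1)}$ and $m=(\alpha+o(1))K_*\log(n/K)$;*

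(ii) *$\|x^*\|^2=O(K)$, and $u_j=(j/K)^p\big(1+O(j^{-\nu}+(j/K)^\nu)\big)$ uniformly for $\log n\le j\le K/2$;*

(iii) *$0<t\le n^{-\nu}u_1$.*

**Example 1** Let the magnitudes be independent copies of a variable $Y$ with finite variance and a density that is positive and Lipschitz near zero. The $j$th of $K$ uniform order statistics is w.h.p. $(j/K)(1+O(j^{-1/3}))$ for all $j\ge\log n$. So, after rescaling, (ii) holds w.h.p. with $p=1$, and (iii) holds for any $t\le K^{-1-\epsilon}$ with fixed $\epsilon>0$. Moreover,
$$K_*/K\to\sup_h\,h^{-2}E[Y^2;Y\le h].$$
The limit is $1/3$ for coefficients uniform on $[-1,1]$, the law used in the subset selection tests of Zheng et al. It is about $0.214$ for Gaussian coefficients.

Put $U(R)=(R/K)^p$ and $V(R)=R\,U(R)^2$. Assumption 1 gives $K_*\asymp K$, $m\asymp K\log n$ and, for $I\subseteq T$,

$$\|x^*_I\|^2\ge cV(|I|)\ \text{ if }|I|\ge2\log n,\qquad t|I|\le n^{-\nu/2}\|x^*_I\|. \tag{1}$$

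The second inequality uses $\|x_I^*\|\ge u_1|I|^{1/2}$ for $|I|<2\log n$. For larger $I$ it uses $u_1\le CU(\log n)$ and $p>1/2$.

Also $v(U(R))\asymp V(R)$ whenever $R\ge(\log n)^{3/2}$ and $U(R)\le u_{\lfloor K/2\rfloor}$. If both $R$ and $K/R$ exceed a fixed positive power of $n$, then

$$v(U(R))=(1+O(n^{-c}))\,V(R)/(2p+1). \tag{2}$$

For an index set $D$, let $\Pi_D$ be the projector onto the orthogonal complement of the columns in $T\setminus D$. Put $G_D=A_D^\top\Pi_DA_D$ and $\gamma=1-K/m$.

**Lemma 1** *The following hold w.h.p.*

(i) *$c\|x\|\le\|Ax\|\le C\|x\|$ for every $2K$-sparse $x$.*

(ii) *$\|G_D-\gamma I\|\le C\min\{|D|/K,\,1/\log n\}^{1/2}$ whenever $|D\setminus T|\le2K/\log n$.*

(iii) *For fixed $s\in(0,1-\theta)$ and every unit vector $z$, more than $K$ false indices $f$ satisfy $|a_f^\top z|\ge\sqrt{2s\log n/m}$.*

**Proof.** We use two facts about a standard Gaussian $m'\times d$ matrix with $d\le m'/2$.

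- Its singular values lie within $\sqrt d+y$ of $\sqrt{m'}$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek (2001)).
- For $d\ge2$ and $y\le1/(2e)$, its least singular value is below $y\sqrt{m'}$ with probability at most $(2ey)^{m'/2}$ (Halko et al. (2011), Proposition A.3).

A union bound over at most $n^{2K}$ supports gives (i).

The matrix $mG_D$ is Wishart with $m-K+|D\cap T|$ degrees of freedom. For the first bound in (ii), take $y^2=4|D|\log n$. For the second, take $y^2=CK$ and note that there are $e^{O(K)}$ sets $D$.

For (iii), fix $s'\in(s,1-\theta)$. For a fixed $z$, the count at level $s'$ is binomial with mean $n^{1-s'+o(1)}\gg m\log n$. Apply Chernoff's bound on a $1/n$-net of the sphere with at most $(3n)^m$ points, and use $\|a_f\|\le C$. □

We denote by $\mathcal E$ the event that (i) and (ii) hold.

### 2.2 The iteration

The basic method of Zheng et al., with zero tolerance and their final rounding step, takes the following form.

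**Algorithm 1** (Basic SCA method, started at the origin)

*Step 0.* Set $x^0=0$ and $k=0$.

*Step 1.* Set $\xi_i=\mathrm{sign}(x_i^k)$, $\frac12\mathrm{sign}(x_i^k)$ or $0$ according as $|x_i^k|>t$, $=t$ or $<t$. Let $x^{k+1}$ solve

$$\min\ \|Ax-b\|^2\quad\text{s.t.}\quad \|x\|_1-\xi^\top x\le t(K-\|\xi\|_1). \tag{3}$$

*Step 2.* If $x^{k+1}\ne x^k$, increase $k$ and go to Step 1. Otherwise return the least squares fit on the $K$ coordinates of $x^k$ of largest modulus.

We call (3) the subproblem at $x^k$. The point $x^k$ is feasible for it, and its constraint implies $\phi(x,t)\le K$.

A *run* is the sequence of iterates, extended constantly after it stops, when at most $K$ columns are deleted from $A$ and $b$ is unchanged. In the *full run* no column is deleted. For any run, put $r^k=b-Ax^k$ and $g^k=A^\top r^k$, including the entries for deleted columns. Define

$$S_k=\{i:|x_i^k|>t\},\qquad L_k=T\setminus S_k,$$
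$$P_k=\{i\in S_{k-1}:x_i^kx_i^{k-1}>0\},\qquad N_k=S_k\setminus P_k .$$

We say that the indices of $N_k$ *enter* at iteration $k$, and we write $\tau_k=\sum_{1\le j<k}|N_j|$.

For $k\ge1$ there is a multiplier $\lambda_k\ge0$ such that

$$g_i^k\in\lambda_k\big(\partial|x_i^k|-\xi_i\big)\quad\text{for every undeleted }i, \tag{4}$$

where $\xi$ is computed from $x^{k-1}$. For such $i$ we have $|g_i^k|\le2\lambda_k$ and $g_i^kx_i^k\ge0$, and $g^k$ vanishes on $P_k$. A nonzero coordinate outside $P_k$ has $|g_i^k|\ge\lambda_k/2$. It has $|g_i^k|\ge\lambda_k$ unless $|x_i^{k-1}|=t$.

**Lemma 2** *Almost surely on $\mathcal E$, every run has the following properties for $k\ge1$.*

(i) *$\lambda_k>0$, $\ \|x^*_{T\setminus P_k}\|+\|x^*-x^k\|\le C\|r^k\|$, and $\|x^k_{P_k^c}\|_1\le Cn^{-\nu/2}\|r^k\|$. If $D\supseteq T\triangle P_k$ and $|D|\le2K$, then*

$$\|(g^k+\gamma x^k-\gamma x^*)_D\|\le C\big(\|G_D-\gamma I\|+n^{-\nu/2}\big)\|r^k\|. \tag{5}$$

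(ii) *The pair $(x^k,\lambda_k)$ is unique. The run is eventually constant, and $x^k=x^{k-1}$ implies $\mathrm{card}(x^k)\ge K$.*

(iii) *At most one coordinate of $x^k$ has modulus $t$, and none does if $|S_{k-1}|\le K-3$.*

(iv) *For $j\ge k$, $\ \|r^k-r^j\|^2\le C\lambda_k\|r^k\|\big(1+\sqrt{\tau_j-\tau_k}\big)$.*

(v) *In the full run, $\|r^k\|\le C\lambda_k|T\setminus P_k|^{1/2}$ and $\|r^k\|^2\le\|b\|^2e^{-c\tau_k/K}$.*

**Proof.** (i) The constraint in (3) says that the nonnegative costs $|\xi_i|+(|x_i|-\xi_ix_i)/t$ sum to at most $K$. An index of $S_k$ costs at least $1$, and costs more than $1$ if it is outside $S_{k-1}$. By induction $|S_k|\le K-1$. Hence $T\setminus P_k\ne\emptyset$, and the right side of (3) is always positive.

By (3) and (1),
$$\|x^k_{P_k^c}\|_1\le2t|T\setminus P_k|\le2n^{-\nu/2}\|x^*_{T\setminus P_k}\|.$$
Lemma 1(i), applied to $x^*-x^k_{P_k}$, now gives the first two inequalities. In particular $r^k\ne0$. The undeleted columns span $\Re^m$, so $\lambda_k>0$.

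Since $T\setminus D\subseteq P_k$, we have
$$r^k=\Pi_Dr^k=\Pi_DA(x^*-x^k)_D-\Pi_DAx^k_{(T\cup D)^c}.$$
Multiplying by $A_D^\top$ gives (5).

(ii) All minimizers have the same residual. By (4), they are supported on indices for which $a_i^\top r^k/\lambda_k$ lies in a fixed finite set. Almost surely no nonzero vector has inner products in that set with $m+1$ columns, and any $m$ columns are independent. So $x^k$ is unique. The constraint is active, so some coordinate outside $P_k$ is nonzero, and it determines $\lambda_k$.

The objective decreases strictly until the run stops, and there are finitely many subproblems. At a fixed point the active constraint reads $\phi(x^k,t)=K$, which forces $\mathrm{card}(x^k)\ge K$.

(iii) Let $I$ be the support of $x^k$ and $w=(\mathrm{sign}(x^k)-\xi)_I$. Then $x^k$ solves
$$A_I^\top(Ax^*-A_Ix_I)=\lambda w,\qquad w^\top x_I=t(K-\|\xi\|_1)=:\sigma .$$
For each of the finitely many patterns $(I,w,\sigma)$, the coordinate $x_i$ is a rational function of $A$. If the columns in $I$ are orthogonal and the others vanish, then
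$$x_i=x_i^*+(\sigma-w^\top x_I^*)\frac{w_i\|a_i\|^{-2}}{\sum_jw_j^2\|a_j\|^{-2}} .$$
Since $x_i^*\ne\pm t$, this function can be identically $t$ or $-t$ only if $w_i$ is the sole nonzero entry of $w$. So almost surely at most one coordinate has modulus $t$. When one does, $K-\|\xi\|_1=|w_i|\le2$, and therefore $|S_{k-1}|\ge K-2$.

(iv) Since $\|r^j\|\le\|r^k\|$,
$$\|r^k-r^j\|^2\le2(g^k)^\top(x^j-x^k)\le4\lambda_k\|x^j_{P_k^c}\|_1 .$$
The set $P_j\setminus P_k$ has at most $\tau_j-\tau_k$ elements. By (i), both $\|x^j_{P_k^c}\|$ and $\|x^j_{P_j^c}\|_1$ are at most $C\|r^k\|$. The claim follows from the Cauchy–Schwarz inequality.

(v) We have $\|r^k\|^2\le(g^k)^\top x^*\le2\lambda_k\|x^*_{T\setminus P_k}\|_1$, which with (i) gives the first bound. Adding a positive multiple of $g^k_{N_k}$ to $x^k$ is feasible in the subproblem at $x^k$. Hence
$$\|r^{k+1}\|^2\le\|r^k\|^2-c\lambda_k^2|N_k|\le(1-c|N_k|/K)\|r^k\|^2.\qquad\square$$

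Call iteration $k$ *in range* if $\tau_k\le K\log^2n$. In range, the signed set $S_{k-1}$ changes at most $2K\log^2n$ times. By (iii), a run therefore has at most $n^3$ distinct iterates in range.

By (v), an iteration of the full run is in range whenever $\|r^k\|\ge n^{-O(1)}$. In particular, on $\mathcal E$ Algorithm 1 solves polynomially many subproblems if $u_1\ge n^{-O(1)}$.

## 3. Which Columns Enter

From now on, unqualified symbols refer to the full run, and we work on $\mathcal E$. An index $i$ is *untouched at time $k$* if $x_i^0=\dots=x_i^k=0$.

By uniqueness, deleting untouched columns does not change the run up to time $k$. Suppose $i$ is untouched at time $k$, and let $(x,r,g,\lambda)$ come from the subproblem at $x^k$ with column $i$ deleted. Then (4) gives

$$x_i^{k+1}\ne0\ \Longrightarrow\ |g_i|>\lambda. \tag{6}$$

### 3.1 Two probabilistic lemmas

**Lemma 3** *Fix $s,\epsilon>0$, and let $z\sim N(0,I/m)$ be independent of a given run. The probability that $\mathcal E$ holds and some iteration of that run in range satisfies*
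$$|z^\top r^k|>\max\Big\{\epsilon\lambda_k,\ \|r^k\|\sqrt{2s\log n/m}\Big\}$$
*is at most $n^{-s+o(1)}$.*

**Proof.** Condition on the run. We may assume that it satisfies Lemma 2(iv) and has at most $n^3$ distinct iterates in range. A union bound handles the iterations with $\epsilon\lambda_k\ge\|r^k\|\sqrt{2(s+3)\log n/m}$.

The other iterations have $\lambda_k\le C\|r^k\|/\sqrt K$. Divide them into $O(\log^4n)$ classes according to $\lfloor\tau_k\log^2n/K\rfloor$. By Lemma 2(iv), each normalized residual is within $C/\sqrt{\log n}$ of the first one in its class. Their inner products with $\sqrt m\,z$ differ by at most $(\log n)^{1/4}$, except with total probability $2n^3e^{-c(\log n)^{3/2}}$. A union bound over the first members of the classes completes the proof. □

The next lemma compares two untouched true columns. It uses a combination of them that is independent of $b$.

**Lemma 4** *For each $\epsilon>0$ there is $\kappa>0$ such that w.h.p. the true indices can be labelled regular or irregular with the following properties.*

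(i) *For every $j\le K$, at most $jn^{-\kappa}$ of the indices $1,\dots,j$ are irregular.*

(ii) *Let $l$ be regular and untouched at time $k$, and let iteration $k+1$ be in range. Let $(x,r,g,\lambda)$ come from the subproblem at $x^k$ with column $l$ deleted. For every $j\le K$, all but $jn^{-\kappa}$ of the indices $l'\le j$ that are untouched at time $k$ and have $x_{l'}=0$ satisfy*

$$|u_{l'}g_l-u_lg_{l'}|\le(u_l+u_{l'})\,\omega,\qquad \omega:=\min\Big\{\epsilon\lambda+\frac{\epsilon\|r\|}{\sqrt K},\ \frac{\|r\|\log n}{\sqrt m}\Big\}. \tag{7}$$

**Proof.** For $l\ne l'$, the vector
$$z=(u_{l'}a_l-u_la_{l'})/(u_l^2+u_{l'}^2)^{1/2}$$
is independent of $b$ and the other columns. It is therefore independent of the run without $l$ and $l'$. Call the pair *bad* if $|z^\top r|>\omega$ at some iteration of that run in range. By Lemma 3, and a union bound for the second term of $\omega$, this has probability at most $n^{-3\kappa}$ on $\mathcal E$, for some $\kappa>0$.

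Call $l$ regular if $\sum 1/l'\le n^{-\kappa}$, where the sum is over its bad partners $l'$. Two applications of Markov's inequality give $\sum_{l\text{ irregular}}1/l\le n^{-\kappa}$ w.h.p. This proves (i).

In (ii), if $l'$ is untouched and $x_{l'}=0$, then $x$ is iterate $k+1$ of the run without $l$ and $l'$. So (7) holds unless the pair is bad. □

### 3.2 The structure of an iteration

Define the *level* $J_k$ by $\|r^{k+1}\|^2=V(J_k)$. It is nonincreasing and at most $CK$. Call $k$ *tame* if

- at most $K/\log n$ false indices have been touched by time $k$;
- $J_k\ge\log^2n$;
- $|S_j|\le K-3$ for all $j<k$.

Time $0$ is tame, and so is every time before a tame one. If $k$ is tame, no coordinate of $x^k$ has modulus $t$.

Let $a\in(0,\nu/2]$ be a constant, to be fixed later. A tame $k$ is *late* if $J_k$ and the number of touched false indices are both at most $Kn^{-2a}$. We use two precisions.

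- For any tame $k$, take $\delta=(\log n)^{-1/2}$, and call $D$ *admissible* if $|D\setminus T|\le2K/\log n$.
- For late $k$, we may instead take $\delta=n^{-a}$, and call $D$ admissible if $|D|=O(Kn^{-2a})$.

In both cases admissible sets satisfy $\|G_D-\gamma I\|\le C\delta$. We put $\eta=\sqrt\delta$.

**Lemma 5** *There are $c_1,\epsilon>0$ such that, on the event of Lemma 4, the following hold for every tame $k$. Write $L=L_k$. Let $(x,r,g,\lambda,P)$ come from the subproblem at $x^k$, possibly with one untouched column deleted.*

(i) *$\|r\|^2=(\gamma+O(\delta))\|x_L^*\|^2$. For every admissible $D\supseteq T\triangle P$,*
$$\|(x^*-x-x_L^*)_D\|+\|g_D-\gamma x_L^*\|\le C\delta\|x_L^*\|.$$

(ii) *If $\|x_L^*\|^2\ge(1+\eta)v(h)$, and the deleted column $i$, if any, has $x_i^*\le h$, then $\lambda\ge(1-\eta)\gamma h$.*

(iii) *Every regular $l\le c_1J_k$ is untouched at time $k+1$. Consequently $J_{k+1}\ge cJ_k$.*

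(iv) *Let $k$ be late, $\delta=n^{-a}$, $h\le u_{\lfloor K/2\rfloor}$ and $\|x_L^*\|^2\ge(1+\eta)v(h)$. A regular index $l$ with $u_l\le(1-2\eta)h$ that is untouched at time $k$ is untouched at time $k+1$.*

**Proof.** We use induction on $k$. By (iii) at time $k-1$, or by $L_0=T$, and by Lemma 2(i),
$$\|r\|\le\|r^k\|\le C\|x_L^*\|\le C\sqrt{V(J_k)} .$$
Let $W=\{l\in T:x_l^k<0\}$. By Lemma 2(i) and (1), the sets $W$, $T\setminus P$ and, for $k\ge1$, $T\setminus P_k$ have $O(J_k)$ elements.

(i) On $W$ we have $g^k+\gamma x^k<0$. So (5) for the set $(T\triangle P_k)\cup W$ gives $\|x_W^*\|\le C\delta\|x_L^*\|$. This is trivial for $k=0$.

Now apply (5) to $x$. Since $g_P=0$ and $\|x_{P^c}\|_1\le C\delta\|r\|$,
$$\|(x-x^*)_{D\cap P}\|+\|(g-\gamma x^*)_{D\setminus P}\|\le C\delta\|x_L^*\| .$$
An index $l\in T\setminus(P\cup L)$ belongs to $S_k$. By (4), it either lies in $W$ or has $g_l\le0$. Thus $\|x^*_{T\setminus(P\cup L)}\|\le C\delta\|x_L^*\|$, and the displayed estimate in (i) follows.

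The formula for $\|r\|^2$ follows from $\|r\|^2=g^\top x^*-g^\top x$ and $0\le g^\top x\le C\delta\|r\|^2$.

(ii) The indices $l\in L$ with $u_l>h$ carry at least a fraction $\eta/2$ of $\|x_L^*\|^2$, and they satisfy $|g_l|\le\lambda$. If $\lambda<(1-\eta)\gamma h$, then $\|g_L-\gamma x_L^*\|\ge c\eta^{3/2}\|x_L^*\|$. This contradicts (i).

(iii) and (iv). By (i), $\|x_L^*\|^2=(1+o(1))V(J_k)$. Choose $c_2$ so that $h_*=c_2U(J_k)$ satisfies $v(h_*)\le V(J_k)/2$ and $h_*\le u_{\lfloor K/2\rfloor}$. Then choose $c_1$ so that $c_1J_k\le K/2$ and $u_l\le h_*/2$ for $l\le c_1J_k$. Both constants depend only on Assumption 1.

For (iii) take $h=h_*$. For (iv) replace $h$ by $\max\{h,h_*\}$. In either case $h\asymp U(J_k)$. Delete the column $l$ in question. By (ii), $\lambda\ge(1-\eta)\gamma h$.

All but $o(J_k)$ of the indices $l'\in[c_1J_k/2,c_1J_k]$ are regular, hence untouched at time $k$. By (i), all but $o(J_k)$ of these satisfy
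$$|g_{l'}-\gamma u_{l'}|\le\delta^{3/4}u_{l'}.$$
For them $|g_{l'}|<\lambda$, so $x_{l'}=0$. By Lemma 4, one of them satisfies (7). Since $u_l/u_{l'}\le C$,
$$|g_l|\le(\gamma+\delta^{3/4})u_l+C\omega ,$$
with $C$ independent of $\epsilon$.

In (iii), $u_l\le h/2$ and $\omega\le C\epsilon\lambda$, so $|g_l|<\lambda$ if $\epsilon$ is small. In (iv), $\omega\le C\delta h\sqrt{\log n}=o(\eta h)$, and again $|g_l|<\lambda$. By (6), $x_l^{k+1}=0$.

Finally, $V(J_{k+1})\ge c\|x^*_{L_{k+1}}\|^2\ge cV(J_k)$. □

**Lemma 6** *Let $\alpha>2$ and let $a$ be small enough. Then w.h.p., for every tame $k$, at most $Kn^{-4a}$ false indices have been touched by time $k+1$. Moreover, $x^{k+1}$ has at most $CJ_k/\log n$ nonzero false coordinates outside $P_{k+1}$.*

**Proof.** Suppose a false index $f$ is first touched at time $k+1$, where $k$ is tame. Delete its column. Apply (6), and Lemma 5(ii) with $h^2=\|x_{L_k}^*\|^2/((1+\eta)K_*)$. This gives
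$$|a_f^\top r|>\lambda\ge(1-o(1))\|r\|/\sqrt{K_*}.$$
The run without $f$ is independent of $a_f$. Fix $s$ with $1-\theta<s<\alpha(1-\theta)/2$. By Lemma 3, the expected number of such $f$ is at most $n^{1-s+o(1)}$. Since $1-s<\theta$, Markov's inequality proves the first claim.

Each coordinate in the second claim has $|g_f^{k+1}|\ge\lambda_{k+1}\ge cU(J_k)$. Apply Lemma 5(i) with $D$ consisting of $T$ and all touched indices. □

## 4. Removal of False Columns and Exact Recovery

In this section $\alpha>2$, and we work on the events of Lemmas 4 and 6. Fix $a\le\min\{\nu/2,\kappa,\theta/5\}$ small enough for Lemma 6, and set
$$\delta=n^{-a},\qquad\eta=n^{-a/2},\qquad\zeta=n^{-a/6},\qquad\beta=a/20 .$$

### 4.1 Checkpoints

For $i=0,1,\dots$, choose
$$h_i=U(R_i)\in U(Kn^{-3a})(1-\zeta)^{2i}\,[1-\zeta,\,1]$$
so that at most $C\zeta^2R_i$ magnitudes lie in $[(1-2\eta)h_i,h_i]$. This is possible because the allowed interval contains $c\zeta^{-2}$ disjoint windows of this form and $O(R_i)$ magnitudes. We use only indices with $R_i\ge n^\beta$.

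Put $B_i=\{l\in T:u_l\le h_i\}$. The *checkpoint* $k_i$ is the first $k$ with $\|x^*_{L_k}\|^2\le(1+\eta)v(h_i)$. Tame times from $k_0$ on are late, by Lemma 5(i).

**Lemma 7** (i) *If $k\le k_i$ is tame, at most $C\zeta^2R_i$ elements of $B_i$ have been touched by time $k$. If $k_i$ is tame, then*

$$\|x^*_{L_{k_i}}-x^*_{B_i}\|^2\le C\zeta^2V(R_i). \tag{8}$$

(ii) *At tame iterations after $k_i$, false indices enter at most $C\zeta R_i$ times in total.*

**Proof.** (i) A regular index with $u_l\le(1-2\eta)h_i$ stays untouched. This follows from Lemma 5(iv) at late times, and from Lemma 5(iii) at the others. Only $O(\zeta^2R_i)$ elements of $B_i$ are not of this kind. Hence $\|x^*_{B_i\setminus L_{k_i}}\|^2\le C\zeta^2V(R_i)$, and the definition of $k_i$ gives the same bound for $L_{k_i}\setminus B_i$.

(ii) Let $k>k_0$ be tame, and put $D=N_k\cup(T\setminus P_k)\cup(T\setminus P_{k+1})$. In the subproblem at $x^k$, the constraint terms indexed by $T\setminus D$ vanish near $x^{k+1}$. By convexity, removing them does not change the optimal value. In this relaxed problem we may add a positive multiple of $g^k_{N_k}$ to $x^k$ and vary the coordinates in $T\setminus D$ freely. Therefore

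$$\|r^{k+1}\|^2\le\|r^k\|^2-\lambda_k^2|N_k|/(\gamma+C\delta). \tag{9}$$

Now let $k'\in[k_i,k_{i+1}]$ be tame, and put $d=|(B_i\cap L_{k_i})\setminus L_{k'}|$. By Lemma 5(i) and (8),
$$\|r^{k_i+1}\|^2-\|r^{k'+1}\|^2\le\gamma h_i^2d+C\zeta^2V(R_i).$$
For $k_i<k\le k'$, Lemma 5(ii) gives $\lambda_k\ge(1-\eta)\gamma h_{i+1}\ge(1-C\zeta)\gamma h_i$. Summing (9) shows that these iterations contain at most $(1+C\zeta)d+C\zeta^2R_i$ entries.

At least $d$ of the entries are true. By (i), $d\le|B_i\setminus B_{i+1}|+C\zeta^2R_i$. So at most
$$C\zeta|B_i\setminus B_{i+1}|+C\zeta^2R_i$$
entries are false. Sum over the subsequent checkpoints, using $\sum_{j\ge i}R_j\le CR_i/\zeta$. □

### 4.2 Persistence of false coefficients

Let
$$\chi=\frac12-\frac1{2p+1}>0,\qquad M=\lceil(\log n)^{5/\chi}\rceil .$$
Given $i$ with $R_i\ge n^{2\beta}$, use (2) to choose $i=i(0)<\dots<i(M)=i'$ with
$$v(h_i)/v(h_{i(j)})=j+1+o(1)$$
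uniformly in $j$. Then $R_{i'}\sim R_iM^{-1/(2p+1)}$. We call the passage from $k_i$ to $k_{i'}$ a *stage*.

**Lemma 8** *Outside an event of probability $O((\log n)^{-2})$, the following holds. If $k_{i'}$ is finite and tame, and $|S_{k_i}\setminus T|\le R_in^{-2\beta}$, then $|S_{k_{i'}}\setminus T|\le R_{i'}n^{-2\beta}$.*

**Proof.** Write $R=R_i$ and $F=Rn^{-2\beta}$. Let $\bar e=\lfloor C\zeta^2R\rfloor$ be the bound in Lemma 7(i).

Call $f\in S_{k_i}\setminus T$ a *survivor* if $f\in P_k$ for all $k_i<k\le k_{i'}$. A survivor keeps its sign throughout the stage. By Lemma 7(ii), $S_{k_{i'}}\setminus T$ consists of survivors and at most $C\zeta R$ other indices.

*Step 1: ideal walks.* Fix $E\subseteq B_i$ with $|E|\le\bar e$. There are at most $n^{\bar e}$ choices. Put $B=B_i\setminus E$ and, for false $f$,
$$y_j=\sum_{l\in B_{i(j)}\setminus E}u_la_l,\qquad v_j=\sum_{l\in B_{i(j)}\setminus E}u_l^2,\qquad X_f(j)=\frac{\sqrt{mv_0}}{v_j}\,a_f^\top\Pi_By_j .$$
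We still have $v_0/v_j=j+1+o(1)$. For $j\le j'$, the covariance of $y_j/v_j$ and $y_{j'}/v_{j'}$ is $I/(mv_j)$. So $y_j/v_j$ has independent Gaussian increments. They are independent of the $\sigma$-field $\mathcal G$ generated by $y_0$ and the columns outside $B$.

The run without the columns of $B$ is $\mathcal G$-measurable. Let $\mathcal F_E$ be its set $S_k\setminus T$ at its own $i$th checkpoint, with signs $\sigma_f$. Take $\mathcal F_E=\emptyset$ if that checkpoint does not exist or the set has more than $F$ elements. Call $f\in\mathcal F_E$ *persistent* if
$$|X_f(0)|\le\log n\quad\text{and}\quad\sigma_fX_f(j)\ge-1\ \ (1\le j<M).$$

Consider one centered Gaussian walk with step variances in $[1/2,2]$. It has this property with probability at most $C\log n/\sqrt M$. Indeed, embed it in Brownian motion. Except with probability $CMe^{-c\log^2n}$, the motion moves by at most $\log n$ between sampling times. The reflection principle then gives the bound.

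The Gram matrix of the vectors $\Pi_Ba_f$, $f\in\mathcal F_E$, is $\mathcal G$-measurable. On $\mathcal E$ it is within $C\delta$ of $\gamma I$. When this is so, the conditional density of the increments of any $q$ walks is at most $(1+C\delta)^{qM}\le2^q$ times that of $q$ independent walks of the kind just considered. Thus at least $q$ indices are persistent with probability at most
$$\left(\frac{CF\log n}{q\sqrt M}\right)^q .$$

Take $q=\lfloor F\log^4n/\sqrt M+\bar e\log n\rfloor+1$. The probability is then at most $(\log n)^{-2q}$, and $n^{\bar e}(\log n)^{-2q}\le(\log n)^{-2}$. So, outside an event of that probability, for every $E$ the number of persistent indices is at most

$$F\log^4n/\sqrt M+\bar e\log n. \tag{10}$$

Given the true columns, the variables $X_f(0)$ are independent centered Gaussians, with bounded variance on $\mathcal E$. More than $\bar e$ of them exceed $\log n$ in modulus with probability at most $(2ne^{-c\log^2n})^{\bar e+1}$. We exclude this event too, for every $E$.

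*Step 2: comparison with the actual coefficients.* Now let $E$ be the set of elements of $B_i$ touched by time $k_i$. Then $\mathcal F_E=S_{k_i}\setminus T$.

Fix $1\le j<M$. By (8), $k_{i(j)}<k_{i'}$. Let $x$ and $P$ belong to iteration $k_{i(j)}+1$, and put
$$D=(T\setminus P)\cup B_i\cup(\mathrm{supp}\,x\setminus T),\qquad H=G_D-\gamma I,\qquad w=(x^*-x)_D .$$
By (1) and Lemmas 2, 6 and 7, $|D|\le CR$. Hence $\|H\|\le C\sqrt{R/K}$. The residual equals $\Pi_DA_Dw$, and it is orthogonal to the column of every survivor $f$. Therefore
$$\gamma x_f=(Hw)_f .$$

The vector $\Pi_By_j$ is a combination of true columns and is orthogonal to those outside $B$. It thus equals $\Pi_DA_Dw'$, where $w'$ is supported on $D\cap T$ and agrees with $x^*_{B_{i(j)}\setminus E}$ on $B$. Also $G_Dw'$ vanishes on $(D\cap T)\setminus B$. It follows that
$$a_f^\top\Pi_By_j=(Hw')_f,\qquad\gamma\|w'_{D\setminus B}\|\le\|H\|\,\|w'\| .$$

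By Lemma 5(i) and (8), both $w$ and $w'$ are within $C\zeta\sqrt{V(R)}$ of $x^*_{B_{i(j)}}$. Hence
$$\sum_{f\text{ survivor}}\big(\gamma x_f-a_f^\top\Pi_By_j\big)^2\le C\,\frac RK\,\zeta^2V(R).$$
A survivor has $\sigma_fx_f>0$. If also $\sigma_fX_f(j)<-1$, it contributes at least $v_j^2/(mv_0)\ge cV(R)/(mM^2)$ to this sum. Over all $j$, the number of such survivors is therefore at most $C\zeta^2RM^3\log n\le\zeta R$.

*Step 3: conclusion.* Every other survivor is persistent or has $|X_f(0)|>\log n$. By (10),
$$|S_{k_{i'}}\setminus T|\le Rn^{-2\beta}\frac{\log^4n}{\sqrt M}+C\zeta R .$$
Both terms are $o(R_{i'}n^{-2\beta})$, because $M^\chi\ge\log^5n$ and $\zeta\le n^{-3\beta}$. □

### 4.3 The recovery theorem

**Theorem 1** *Under Assumption 1 with $\alpha>2$, w.h.p. the last iterate of Algorithm 1 has support exactly $T$, and the algorithm returns $x^*$.*

**Proof.** Starting from $i=0$, form consecutive stages until the first endpoint $i^*$ with $R_{i^*}<n^{2\beta}$. There are $O(\log n)$ stages and their indices are deterministic. So w.h.p. Lemma 8 holds for all of them. Its hypothesis at $k_0$ follows from Lemma 6, since $Kn^{-4a}\le R_0n^{-2\beta}$.

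We first show that the run reaches $k_{i^*}$. Let $k<k_{i^*}$ be tame.

- If $k<k_0$, then $J_k\ge cR_0$ and $|S_k\setminus T|\le Kn^{-4a}$.
- If $k_i\le k<k_{i'}$ for some stage, then $J_k\ge cR_{i'}$. Lemmas 7 and 8 give $|S_k\setminus T|\le R_in^{-2\beta}+C\zeta R_i$.

In both cases $|S_k\setminus T|=o(J_k)$. By Lemma 5(iii), at least $cJ_k$ true indices are untouched at time $k+1$. With Lemma 6, this gives $|S_k|\le K-3$ and $\mathrm{card}(x^{k+1})<K$. Hence $k+1$ is tame, and $x^{k+1}\ne x^k$ by Lemma 2(ii).

The run is eventually constant, so $k_{i^*}$ is finite and tame. By Lemma 8, $|S_{k_{i^*}}\setminus T|<1$, that is, $S_{k_{i^*}}\subseteq T$.

It remains to show that no false index returns. Let $k>k_{i^*}$ and suppose $S_{k-1}\subseteq T$. Monotonicity of the residual, Lemma 2(i) and (1) give $|T\setminus P_k|\le Cn^{2\beta}$. For a false $f$, apply (5) with $D=(T\setminus P_k)\cup\{f\}$, and then Lemma 2(v):
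$$|g_f^k|\le|g_f^k+\gamma x_f^k|\le Cn^{-a}\|r^k\|\le Cn^{\beta-a}\lambda_k<\lambda_k/2 .$$
So $x_f^k=0$. By induction, the last iterate is supported in $T$. It has at least $K$ nonzero coordinates, so its support is $T$. The least squares fit on $T$ is $x^*$. □

## 5. Failure Below the Threshold

**Theorem 2** *Under Assumption 1 with $\alpha<2$, w.h.p. at least $(1-o(1))K_*$ true coordinates are zero in every iterate of Algorithm 1 and in its output.*

**Proof.** Let $h$ attain the maximum defining $K_*$, and put $B=\{l\in T:u_l\le h\}$. Then $|B|\ge K_*$. Apply Lemma 4 with a small $\epsilon$. We show by induction that no regular index of $B$ is ever touched.

Suppose none has been touched by time $k$. Then $\|r^{k+1}\|\ge c$, so iteration $k+1$ is in range. Suppose that a regular $l\in B$ is touched at time $k+1$. Let $(x,r,g,\lambda)$ come from the subproblem at $x^k$ without column $l$. By (6), $|g_l|>\lambda$.

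All but $o(K)$ indices $l'\in B$ satisfy
$$u_{l'}\lambda\le h|g_{l'}|+2h\omega .$$
Indeed, for an untouched $l'$ this follows from (7) if $x_{l'}=0$, and from $|g_{l'}|=\lambda$ otherwise. Take Euclidean norms over these indices. Since $\|A_T\|\le1+o(1)$ and $K_*\asymp K$,
$$\lambda\sqrt{K_*}\le(1+C\epsilon)\|r\| .$$

On the other hand, at most $K$ indices have $\xi_i\ne0$. By Lemma 1(iii) and (4), $\lambda\ge\|r\|\sqrt{2s\log n/m}$ for any fixed $s\in(0,1-\theta)$. The two bounds give
$$\frac{2s}{\alpha(1-\theta)}\le(1+C\epsilon)^2+o(1).$$
This is false if $s$ is close to $1-\theta$ and $\epsilon$ is small.

So the regular indices of $B$ are never touched. The last iterate has at least $K$ nonzero coordinates, so the rounding step does not select them either. □

Zheng et al. also propose a refined method, which adds to (3) the inequalities
$$|x_i|-\xi_ix_i\le t(1-|\xi_i|),\qquad i=1,\dots,n.$$
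They start it from a heuristic $K$-sparse point. Theorem 1 does not carry over to the refined method.

**Proposition 1** *Under Assumption 1, for every $\alpha>0$, the refined method started at the origin fails to return $x^*$ w.h.p.*

**Proof.** The first feasible set is $\Omega=\{x:\|x\|_1\le tK,\ \|x\|_\infty\le t\}$. If the current iterate lies in $\Omega$, the next feasible set contains it and is contained in $\Omega$. So every iterate $x$ after the origin minimizes $\|Ax-b\|$ over $\Omega$.

The set $\Omega$ is the convex hull of the vectors with $K$ entries $\pm t$ and all other entries zero. Hence $\|Ax\|\le Ct\sqrt K=o(1)$.

Put $g=A^\top(b-Ax)$, and let $\lambda$ be the multiplier of the $\ell_1$ constraint, scaled as in (4). An index with $|g_i|>\lambda$ has $|x_i|=t$, and there are at most $K$ such indices. By Lemma 1(iii), $\lambda\ge c$. Thus $\|x\|_1=tK$ and $\mathrm{card}(x)\ge K$.

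However, $|g_1|\le|a_1^\top b|+o(1)$, which tends to zero in probability. So w.h.p. $x_1=0$, and the rounding step omits index $1$. □

## 6. Concluding Remarks

Under Assumption 1, the basic SCA method started at the origin has the sharp recovery threshold $2K_*\log(n/K)$. The threshold is the same for every $t$ in the stated range. It is attained with the exact budget $K$ and without a separate pruning rule, because the DC linearization itself removes the false columns.

The condition $p>1/2$ is exactly what Lemma 8 needs, and it excludes signals with equal magnitudes. For $0\le p<1/2$ and very small $t$, the same persistence count suggests the larger threshold $2K_*\log(n/K^{p+1/2})$. We have not proved this. Noisy measurements, sparsity proportional to $n$, and other starting points are also outside our results.
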